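\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]
\newcommand{\F}{\mathbb{F}}
\newcommand{\Fb}{\overline{\mathbb{F}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fa}{\mathfrak{a}}

\title{Secure Lossless Compression of Linear Sources\\ against a Pencil of Eavesdroppers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Secure lossless compression is studied when the eavesdropper's side information depends on an unknown gain. The source $A$ is uniform on $\F_q^k$, the legitimate receivers hold arbitrary linear functions of it, and $K$ non-cooperating eavesdroppers hold $(P+tQ)A$ for $K$ distinct values of $t\in\F_q$. The largest equivocation rate that can be guaranteed against all of them is determined to within $c_k\log(2q/K)$ bits, where $c_k$ depends only on $k$. The gap is thus bounded when $t$ ranges over a fixed fraction of the field. The answer is given by a linear program over ranks of Hankel matrices, and the converse uses the polynomial method for Kakeya sets. For a family of two-symbol sources the optimum is found exactly. The single-letter region stated by G\"und\"uz, Erkip and Poor for multiple eavesdroppers is shown to fall short of the true region by an unbounded amount.
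\end{abstract}

\section{Introduction}

A terminal that compresses private data over a public link can limit the leakage by arranging that its message mostly repeats what the eavesdropper already knows. To do so, it must know what kind of observation the eavesdropper has. In this paper we ask how much secrecy is left when that observation is known only up to one parameter.

Suppose that Alice holds two independent uniform symbols $X,Y\in\F_q$. Bob knows $X$ and wants $Y$, and Eve knows $Y-tX$. If Alice knows the gain $t$, she sends $Y-tX$ and Eve's equivocation stays at $\log q$. If Alice does not know $t$, one code has to work against every possible Eve. We will see that when $q$ is a power of two and $t$ is an arbitrary nonzero element, the best equivocation is exactly one bit, however large the field is. For a very similar source with three symbols it is $\frac12\log q+O(1)$. Our main result accounts for both orders of growth. It covers every observation of the form $(P+tQ)A$ and any number of receivers with linear side information.

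For one receiver and one eavesdropper the problem was solved by Prabhakaran and Ramchandran \cite{PR} and by G\"und\"uz, Erkip and Poor \cite{GEP}. Villard and Piantanida \cite{VP} treated the lossy and distributed versions. For two-terminal linear sources with one eavesdropper, the optimal equivocation equals the secret key capacity \cite{VCKZ}. In \cite[Sec.~V]{GEP}, multiple receivers are handled under Markov conditions, and a single-letter region for multiple eavesdroppers is stated without proof. We show that its converse part is false. Uncertainty about the eavesdropper has mostly been studied for an independent message, in compound wiretap channels \cite{LKPS,Khisti} and in secure groupcast \cite{Sun}. Our codes use alignment, in the spirit of \cite{Khisti,Sun}.

Our converse builds on the finite field Kakeya theorem of Dvir \cite{Dvir}, in the form given to it by Dvir, Kopparty, Saraf and Sudan \cite{DKSS}. Green and Ruzsa \cite{GR} deduced from such bounds that $H(X)\le(1+O(1/\log p))\max_t H(Y-tX)$ for arbitrary random vectors over $\F_p$. Shany and Zamir \cite{SZ} bounded the loss by one bit per coordinate when $X$ is uniform and every coordinate has its own random gain. Lemma \ref{l:kakeya} below adapts the proof in \cite{DKSS}, with random translations as in \cite{EOT} and unequal multiplicities as in \cite{DDL}. The main new step is to combine this lemma with submodularity, so that every code, linear or not, yields a nearly feasible point of the linear program that describes our linear codes.

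Section \ref{s:model} describes the model, and Section \ref{s:main} states the main result. Section \ref{s:two} gives exact results for two symbols. Section \ref{s:single} compares the optimum with the single-letter region.

\section{System Model}\label{s:model}

Write $\F=\F_q$, and let $\Fb$ be its algebraic closure. Logarithms are to base two. Alice observes $N$ independent copies $A^N$ of a vector $A$ uniform on $\F^k$. Receiver $b\in\{1,\dots,L\}$ observes $B_b^N$, and eavesdropper $t\in T$ observes $E_t^N$, where
\[
B_b=G_bA,\qquad E_t=(P+tQ)A .
\]
The matrices $G_b,P,Q$ over $\F$ are arbitrary, and $T\subseteq\F$ is an arbitrary set of $K\ge1$ elements. Alice broadcasts a message $J$, a possibly randomized function of $A^N$. Every terminal receives $J$ without noise. The eavesdroppers are passive and do not cooperate.

\begin{defn}
A tuple $(R,(\Delta_t)_{t\in T})$ is \emph{achievable} if for every $\epsilon>0$ some code has the following properties: $J$ takes at most $2^{N(R+\epsilon)}$ values, each receiver recovers $A^N$ with error probability below $\epsilon$, and $H(A^N|J,E_t^N)\ge N(\Delta_t-\epsilon)$ for all $t\in T$. We denote by $\Delta^*$ the supremum of $\min_t\Delta_t$ over all achievable tuples.
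\end{defn}

Without a secrecy requirement the least rate is $R^*=\max_bH(A|B_b)$ \cite{Sgarro}.

We use Kronecker's normal form of the pencil $P+tQ$, which exists over every field \cite{Dieudonne}. After invertible changes of coordinates that do not depend on $t$, we have $A=(V,W)$, and $E_t$ consists of two parts.
\begin{itemize}
\item The vector $V\in\cV=\F^{n_1}\oplus\dots\oplus\F^{n_r}$ is made of $r\ge0$ \emph{strings}, of lengths $n_j\ge1$. From each string $(v_0,\dots,v_{n-1})$, eavesdropper $t$ sees the differences $v_{i+1}-tv_i$ for $0\le i<n-1$.
\item From $W$ she sees $(P_0+tQ_0)W$, where $P_0+tQ_0$ has full column rank over $\F(t)$. This determines $W$ for all but at most $k$ values of $t$.
\end{itemize}
Let $\cN_t\subseteq\cV$ be the $r$-dimensional space of vectors in which each string is a multiple of $(1,t,t^2,\dots)$. The differences seen by eavesdropper $t$ are equivalent to $V \bmod \cN_t$. For receiver $b$ we put $\cZ_b=\{v\in\cV: G_b(v,0)=0\}$.

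\section{Secure Compression against a Pencil}\label{s:main}

\begin{defn}
A \emph{window} of length $m$ of $v\in\cV$ is a vector in $\F^m$ formed by $m$ consecutive entries of one string of $v$. For a subspace $\cY\subseteq\cV$, let $w_m(\cY)$ be the dimension of the span of all windows of length $m$ of all vectors in $\cY$. This is the rank of a stack of Hankel matrices.
\end{defn}

\begin{defn}
Let $\lambda$ be the minimum of $s_1+\dots+s_k$ over all real $s_1,\dots,s_k\ge0$ such that
\begin{equation}\label{e:LP}
\sum_{m=1}^k s_m\,w_m(\cY)\ \ge\ \dim\cY\qquad\text{for every $b$ and every subspace }\cY\subseteq\cZ_b .
\end{equation}
\end{defn}

Taking $s_m$ to be the number of strings of length $m$ satisfies (\ref{e:LP}), so $0\le\lambda\le r$.

\begin{thm}\label{t:main}
For the model of Section \ref{s:model}, there is an $\F$-linear code of rate $R^*$, with zero error probability, that gives every eavesdropper an equivocation rate of at least $(r-\lambda)\log q$. Conversely, every achievable tuple, of any rate, satisfies
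\begin{equation}\label{e:conv}
\frac1K\sum_{t\in T}\Delta_t\ \le\ (r-\lambda)\log q+c_k\log\frac{2q}{K},
\end{equation}
where $c_k$ depends only on $k$. In particular, $0\le\Delta^*-(r-\lambda)\log q\le c_k$ when $T=\F$.
\end{thm}
\begin{IEEEproof}
See Appendix \ref{a:main}.
\end{IEEEproof}

It was noted in \cite{GEP} that, with several receivers, secrecy might call for a rate above $R^*$. In our model, extra rate, randomization and nonlinear coding together gain at most the last term of (\ref{e:conv}).

The converse rests on the next lemma. It says that no $\F$-valued member of a polynomial family of observations carries much more entropy than the average member.

\begin{lem}\label{l:kakeya}
Let $\Gamma:\Fb^{\,p}\to\Fb^{\,n}$ be a random polynomial map whose coordinates have total degree at most $D$. Let $J$ be jointly distributed with $\Gamma$, and let both take finitely many values. Let $\theta_0\in\Fb^{\,p}$ be such that $\Gamma(\theta_0)$ always lies in $\F^n$, and put
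\[
\delta_\theta=\tfrac1n\big[H(\Gamma(\theta_0)|J)-H(\Gamma(\theta)|J)\big].
\]
If $\Omega\subset\Fb$ is finite and nonempty, and $\theta$ is uniform on $\Omega^p$, then
\begin{equation}\label{e:kakeya}
2^{\Ex\,\delta_\theta}\ \le\ \Ex\,2^{\delta_\theta}\ \le\ 1+\frac{D(q-1)}{|\Omega|}.
\end{equation}
\end{lem}
\begin{IEEEproof}
See Appendix \ref{a:kakeya}.
\end{IEEEproof}

\begin{cor}\label{c:hankel}
Let $A=(v_0,\dots,v_{k-1})$ be a single string, let $T=\F$, and let there be one receiver, with $\ker G_1$ spanned by a vector $z\ne0$. Let $\rho$ be the largest rank of the Hankel matrices $(z_{i+j})_{0\le i<m,\ 0\le j\le k-m}$ over $1\le m\le k$. Then
\[
0\ \le\ \Delta^*-\Big(1-\frac1\rho\Big)\log q\ \le\ c_k .
\]
If the receiver knows every symbol except $v_j$, then $\rho=\min\{j+1,k-j\}$.
\end{cor}
\begin{IEEEproof}
The program (\ref{e:LP}) has one nontrivial constraint, so $\lambda=1/\rho$. The nonzero windows of the $j$-th unit vector are distinct unit vectors, and there are $\min\{m,\,k-m+1,\,j+1,\,k-j\}$ of them of length $m$.
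\end{IEEEproof}

The secrecy therefore depends on which symbol Bob lacks. It stays bounded if he lacks an end symbol. If he lacks the middle symbol of a long string, almost all of $H(A|E_t)=\log q$ can be kept.

For example, let $k=3$ and let Bob lack $v_1$. For two source letters $v$ and $v'$, Alice sends
\begin{equation}\label{e:example}
(J_1,J_2)=(v_0+v_1',\ v_1+v_2').
\end{equation}
Bob recovers $v_1$ and $v_1'$. Eavesdropper $t$ already knows $J_2-tJ_1$, so she learns at most one of her two missing symbols. By Corollary \ref{c:hankel}, this code is optimal to within a constant.

\section{Two-Symbol Sources}\label{s:two}

Let $A=(X,Y)\in\F^2$, $B_1=X$ and $E_t=Y-tX$, with $L=1$. Here $r=\lambda=1$, so only the last term of (\ref{e:conv}) remains. It can be made sharp.

\begin{thm}\label{t:two}
For this source, every achievable tuple satisfies
\begin{equation}\label{e:kraft}
\sum_{t\in T}\big(2^{\Delta_t}-1\big)\ \le\ q-1 .
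\end{equation}
For every additive map $\varphi:\F\to\F$, the message $Y-\varphi(X)$ has rate $R^*$ and achieves $\Delta_t=\log|\{x:\varphi(x)=tx\}|$. When $T=\F$, each of these codes attains equality in (\ref{e:kraft}).
\end{thm}
\begin{IEEEproof}
Fix $\omega\in\Fb\setminus\F$ and put $\Gamma(u)=u(Y^N-\omega X^N)-X^N$. Then $\Gamma(0)=-X^N$, and $\Gamma(u)=uE_t^N$ for $u=1/(t-\omega)$. By Fano's inequality,
\[
H(A^N|J,E_t^N)=H(A^N|J)-H(E_t^N|J)\le H(X^N|J)-H(E_t^N|J)+N\epsilon',
\]
where $\epsilon'\to0$ as $\epsilon\to0$. Lemma \ref{l:kakeya} with $p=D=1$, $\theta_0=0$ and $\Omega=\{1/(t-\omega):t\in T\}$ gives (\ref{e:kraft}).

For any function $\varphi$, the message $J=Y-\varphi(X)$ is independent of $X$. Hence
\begin{equation}\label{e:phi}
H(A|J,E_t)=H\big(X\,|\,\varphi(X)-tX\big),
\end{equation}
which has the stated value when $\varphi$ is additive. Each $x\neq0$ satisfies $\varphi(x)=tx$ for exactly one $t\in\F$, and this gives the equality.
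\end{IEEEproof}

\begin{cor}\label{c:exact}
The following hold for the same source.
\begin{enumerate}
\item Let $\F_{q_0}$ be a subfield of $\F$, and let $T$ be the set of nonzero $(q_0-1)$-th powers. Then $\Delta^*=\log q_0$. In particular, if $q$ is a power of two and $T=\F\setminus\{0\}$, then $\Delta^*=1$.
\item If $q$ is odd and $T=\F$, then $1-1/q\le\Delta^*\le\log(2-1/q)$.
\item For every $T$, deterministic $\F$-linear encoders achieve only tuples with $\sum_t\Delta_t\le\log q$.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
By (\ref{e:kraft}), $\Delta^*\le\log(1+(q-1)/K)$. In the first case $K=(q-1)/(q_0-1)$, and the equation $x^{q_0}=tx$ has $q_0$ solutions for each $t\in T$. So $\varphi(x)=x^{q_0}$ meets the bound.

In the second case take $\varphi(x)=x^2$ in (\ref{e:phi}), as in the parabola construction of Kakeya sets \cite{MT}. The map $x\mapsto x^2-tx$ is two-to-one except at $x=t/2$.

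If a linear encoder has error probability below $1/2$, its kernel contains no $(0,y)$ with $y\ne0$. The kernel then lies in the graph of an $N\times N$ matrix $M$, so $H(A^N|J,E_t^N)\le\dim\ker(M-tI)\cdot\log q$. The dimensions of the eigenspaces of $M$ sum to at most $N$.
\end{IEEEproof}

In the first case $\Delta^*\ge\frac12\log(2q/K)$, so the order of the last term in (\ref{e:conv}) cannot be improved in general. Note also that $X$ is a shared key of $\log q$ bits that is perfectly secret from each eavesdropper. The equality between key capacity and equivocation in \cite{VCKZ} therefore does not extend to multiple eavesdroppers.

\section{Comparison with the Single-Letter Region}\label{s:single}

The last corollary of \cite[Sec.~V]{GEP} asserts that, with one receiver observing $B$, every achievable tuple satisfies
\begin{equation}\label{e:GEP}
\Delta_t\le\big[H(A|E_t,U)-H(A|B,U)\big]^+\qquad\text{for all }t
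\end{equation}
for one auxiliary random variable $U$. It also imposes lower bounds on $R+\Delta_t$. Bounds of that kind were shown to be spurious in \cite[Remark 7]{VP}, and they play no part here.

\begin{thm}\label{t:single}
Let $A$ be a single string of length $k$, let $T=\F$, and let $B=GA$ with $\ker G\neq0$. Then for every $U$,
\[
\frac1q\sum_{t\in\F}\big[H(A|E_t,U)-H(A|B,U)\big]^+\ \le\ \log(2k+1).
\]
\end{thm}
\begin{IEEEproof}
See Appendix \ref{a:single}.
\end{IEEEproof}

Since the theorem bounds the average of the $\Delta_t$, it applies to the convex hull of the region (\ref{e:GEP}) as well. The code (\ref{e:example}) achieves $\frac12\log q$, so it lies outside that hull as soon as $q>49$. For $k=2\rho-1$ with the middle symbol missing, (\ref{e:GEP}) allows at most $\log(4\rho-1)$ bits. The true value is at least $(1-1/\rho)\log q$, out of a possible $\log q$.

\section{Conclusion}

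For uniform linear sources and a pencil of $K$ eavesdroppers, we have determined the optimal common equivocation to within $c_k\log(2q/K)$ bits, and we have found it exactly for a family of two-symbol sources. Two cases remain open. Theorem \ref{t:main} gives no useful converse when $K$ is fixed and $q$ grows. There even the two-symbol source leads to entropy comparisons of the kind studied in the arithmetic Kakeya problem \cite{GR}. Also, Lemma \ref{l:kakeya} applies to observations of higher degree in $t$, but we do not know whether linear codes remain optimal to within a constant for them.

\appendices

\section{Proof of Theorem \ref{t:main}}\label{a:main}

\emph{Achievability:} We use the following theorem on noncommutative rank \cite[Theorem 1.5 and Corollary 1.7]{IQS}. Let $\cB$ be a linear space of square matrices over a finite field $\F$, and let $\cB(\cY)$ denote the span of the images of a subspace $\cY$ under its members. If $\dim\cB(\cY)\ge\dim\cY$ for every $\cY$, then $\cB\otimes\F^{e\times e}$ contains an invertible matrix for some $e$. For rectangular matrices the same hypothesis yields an injective matrix. Indeed, it forces the matrices to have at least as many rows as columns, and it is preserved when we append unrestricted columns to make them square.

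A \emph{check of length $m$} is a linear map $\cV^N\to\F^m$ that outputs a fixed linear combination of the windows of length $m$ of its $N$ arguments. A check sends $\cN_t^N$ into the line spanned by $(1,t,\dots,t^{m-1})$, whatever the value of $t$.

Take a rational optimal point $s$ of (\ref{e:LP}), and $N_0$ such that all $N_0s_m$ are integers. Fix $b$. Let $\cB$ be the space of maps on $\cZ_b^{N_0}$ that consist of $N_0s_m$ checks of length $m$ for each $m$. Given a subspace $\cY'\subseteq\cZ_b^{N_0}$, let $\cY\subseteq\cZ_b$ be the sum of its $N_0$ coordinate projections. The checks can be chosen independently of one another, so
\[
\dim\cB(\cY')=\sum_mN_0s_mw_m(\cY)\ge N_0\dim\cY\ge\dim\cY'.
\]
With $N=N_0e$, an element of $\cB\otimes\F^{e\times e}$ consists of $Ns_m$ checks of length $m$ on $N$ letters, for each $m$. Hence some map $\Phi$ of this form is injective on $\cZ_b^N$. By taking direct sums we may use the same $N$ for every $b$.

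For each $b$, some maximal minor of $\Phi$ restricted to $\cZ_b^N$ is thus a nonzero polynomial in the coefficients of the checks. Over a sufficiently large finite extension $\F'$ of $\F$, one choice of $\Phi$ works for every $b$. We may code over $\F'$, since $[\F':\F]$ source letters form one letter of the same model over $\F'$.

The map $(v^N,w^N)\mapsto(\Phi v^N,w^N)$ is injective on each $(\ker G_b)^N$. For $\F'$ large enough, we can follow it by a linear map to $N\max_b\dim\ker G_b$ symbols that preserves these $L$ injectivities. Let $J$ be the result. Its rate is $R^*$, and every receiver decodes without error.

There are $N\lambda$ checks, so $\Phi$ has rank at most $N\lambda$ on $\cN_t^N$. The linear map $A^N\mapsto(J,E_t^N)$ therefore has a kernel of dimension at least $N(r-\lambda)$. This gives the claimed equivocation.

\medskip
\emph{Converse:} Put $\eta=\log(2q/K)\ge1$, and note that $(\log q)/K\le\eta$. The constants in $O(\cdot)$ depend only on $k$. Fix a code whose error probabilities are so small that Fano's inequality gives $H(A^N|J,B_b^N)\le N$ for all $b$. Put $\tilde J=(J,W^N)$.

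Let $S=\F[x,y]$, and let $S_m$ be the space of forms of degree $m$. A form $f=\sum_i\alpha_ix^iy^{m-i}$ acts on a string of length $n$ by
\[
f\circ v=\Big(\sum_{i=0}^m\alpha_iv_{u+i}\Big)_{0\le u<n-m},
\]
which is empty if $m\ge n$. It acts on $\cV$ string by string, and on $\cV^N$ letter by letter. Forms over $\Fb$ act in the same way. We have $(fg)\circ v=f\circ(g\circ v)$, and $\cN_t$ is the kernel of $x-ty$. For forms $f_0,\dots,f_j$ and a subspace $\cY\subseteq\cV$, define
\begin{align}
h(f_0,\dots,f_j)&=\tfrac1NH(f_0\circ V^N,\dots,f_j\circ V^N\,|\,\tilde J),\nonumber\\
\ell(\cY)&=\tfrac1NI(\tilde J;V^N\,|\,V^N\bmod\cY)
=\dim\cY\cdot\log q-h(1)+\tfrac1NH(V^N\bmod\cY\,|\,\tilde J).\label{e:ell}
\end{align}
Thus $\ell(\cY)$ is the leakage to an observer who knows $V$ modulo $\cY$. We have $\ell(0)=0$. Enlarging $\cY$ by one dimension lowers the last term of (\ref{e:ell}) by at most $\log q$, so $\ell$ is nondecreasing. Submodularity of entropy gives
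\[
\ell(\cY+\cY')+\ell(\cY\cap\cY')\le\ell(\cY)+\ell(\cY').
\]

\emph{Step 1: a candidate point for the linear program.} Let $t_1,t_2,\dots$ be independent and uniform on $T$. Put
\[
\phi(m)=\Ex\,\ell(\cN_{t_1}+\dots+\cN_{t_m}),\qquad
\bar h(m)=\Ex\,h\Big(\prod_{i=1}^m(x-t_iy)\Big),\qquad
\kappa(m)=\sum_{j=1}^r\min\{m,n_j\}.
\]
By the properties of $\ell$, the sequence $\phi$ is nondecreasing and concave, with $\phi(0)=0$. Set $\sigma_m=2\phi(m)-\phi(m-1)-\phi(m+1)$ for $1\le m\le k$, and $\sigma_{k+1}=\phi(k+1)-\phi(k)$. These numbers are nonnegative, and
\begin{equation}\label{e:sigma}
\phi(d)=\sum_{m=1}^{k+1}\sigma_m\min\{d,m\}\qquad(0\le d\le k+1).
\end{equation}
The kernel in $\cV$ of a nonzero form of degree $m$ has dimension $\kappa(m)$. If $t_1,\dots,t_m$ are distinct, the Vandermonde determinant then shows that $\cN_{t_1}+\dots+\cN_{t_m}$ is the whole kernel of $\prod_i(x-t_iy)$. A repetition has probability at most $m^2/K$, and $\ell$ and $h$ take values in $[0,k\log q]$. So (\ref{e:ell}) gives
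\begin{equation}\label{e:convert}
\phi(m)=\kappa(m)\log q-h(1)+\bar h(m)+O(\eta)\qquad(1\le m\le k+1).
\end{equation}
In Steps 2--4 we prove that every nonzero subspace $\cY\subseteq\cV$ satisfies
\begin{equation}\label{e:key}
\ell(\cY)\le\sum_{m=1}^k\sigma_mw_m(\cY)+O(\eta).
\end{equation}

\emph{Step 2: one form.} We claim that
\begin{equation}\label{e:oneform}
h(f)\le\bar h(m)+O(\eta)\qquad(f\in S_m,\ 1\le m\le k).
\end{equation}
We may assume $f\ne0$. Choose $\omega\in\Fb\setminus\F$ with $f(\omega,1)\neq0$, and put $\tau_u=u(x-\omega y)-y$. Every linear form that is not a multiple of $x-\omega y$ is a multiple of some $\tau_u$. Hence $f=c\,\tau_{u_1}\cdots\tau_{u_m}$ for some $c,u_1,\dots,u_m\in\Fb$ with $c\ne0$. For $u=1/(t-\omega)$ we have $\tau_u=u(x-ty)$. Apply Lemma \ref{l:kakeya}, conditioned on $\tilde J$, to
\[
\Gamma(\theta)=(c\,\tau_{\theta_1}\cdots\tau_{\theta_m})\circ V^N,
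\]
padded with zeros to $kN$ coordinates. Take $\Omega=\{1/(t-\omega):t\in T\}$ and the special point $(u_1,\dots,u_m)$. The result is $h(f)\le\bar h(m)+k\log(1+m(q-1)/K)$, which proves (\ref{e:oneform}).

\emph{Step 3: the ideal of a subspace.} Fix $\cY\ne0$. The forms $f$ with $f\circ v=0$ for all $v\in\cY$ span a homogeneous ideal $\fa\subset S$. It contains every form of degree at least $k$, and no nonzero constant. A form of degree $m-1$ lies in $\fa$ exactly when its coefficient vector is orthogonal to all windows of length $m$ of vectors in $\cY$. Thus
\begin{equation}\label{e:hilb}
w_m(\cY)=m-\dim\fa_{m-1}.
\end{equation}

We choose generators of $\fa$ in the manner usual for two variables (cf.\ \cite{CV}). Let $\fa^{(i)}=\fa\cap y^{k-i}S$ for $0\le i\le k$. Then $\fa^{(k)}=\fa$, and $\fa^{(0)}$ is generated by $f_0=y^k$. Put $e_0=0$ and $d_0=k$. For $i\ge1$, the map $f\mapsto(f/y^{k-i})(x,0)$ on $\fa^{(i)}$ has kernel $\fa^{(i-1)}$. Its image is an ideal $x^{e_i}\F[x]$ with $e_i\le i$. Choose a form $f_i\in\fa^{(i)}$ that maps to $x^{e_i}$. Its degree $d_i=k-i+e_i$ lies between $1$ and $k$, and $f_0,\dots,f_i$ generate $\fa^{(i)}$. Since $yf_i\in\fa^{(i-1)}$, we have $e_{i-1}\le e_i$ and
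\begin{equation}\label{e:syz}
yf_i=\sum_{j<i}c^0_{ij}f_j
\end{equation}
for some forms $c_{ij}^0$ of degree $d_i+1-d_j$. Forms of negative degree are taken to be zero.

The quotient $\fa^{(i)}/\fa^{(i-1)}$ has dimension one in each degree from $d_i$ on, and is zero in lower degrees. By (\ref{e:hilb}), $w_m(\cY)=\min\{k,m\}-|\{i\ge1:d_i<m\}|$. Define a linear functional on sequences by
\[
\Lambda(\psi)=\psi(k)+\sum_{i=1}^k\big[\psi(d_i)-\psi(d_i+1)\big].
\]
It sends the constant sequence $1$ to $1$, and the sequence $d\mapsto\min\{d,m\}$ to $w_m(\cY)$.

Let $\hat\cY\supseteq\cY$ be the common kernel of $f_0,\dots,f_k$ in $\cV$. A string of length $n$ is annihilated by all the $f_i$ exactly when it is orthogonal to $\fa_{n-1}$. So $\dim\hat\cY=\sum_jw_{n_j}(\cY)$. Using (\ref{e:sigma}) and $w_{k+1}(\cY)=0$, we get
\begin{equation}\label{e:Lambda}
\Lambda(\kappa)=\dim\hat\cY,\qquad\Lambda(\phi)=\sum_{m=1}^k\sigma_mw_m(\cY).
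\end{equation}

\emph{Step 4: deforming the generators.} We place $(f_0,\dots,f_k)$ in a polynomial family that keeps relations of the shape (\ref{e:syz}). The parameter $\theta$ lists the coefficients of linear forms $\beta_1,\dots,\beta_k$, and of forms $c_{ij}$ of degree $d_i+1-d_j$ for $0\le j<i\le k$. Define
\[
g_0=1,\qquad g_i=\sum_{j<i}c_{ij}\,g_j\,\beta_{j+1}\cdots\beta_{i-1},\qquad F_i=g_i\,\beta_{i+1}\cdots\beta_k .
\]
By induction, $F_i$ is a form of degree $d_i$ whose coefficients are polynomials of degree at most $k$ in $\theta$. For every $\theta$ and $i\ge1$,
\begin{equation}\label{e:syz2}
\beta_iF_i=\sum_{j<i}c_{ij}F_j .
\end{equation}
At the point $\theta_0$ given by $\beta_i=y$ and $c_{ij}=c^0_{ij}$, comparison with (\ref{e:syz}) shows that $F_i=f_i$ for all $i$.

Now let the entries of $\theta$ be independent and uniform on $\F$. Lemma \ref{l:kakeya} with $\Omega=\F$ and $\Gamma(\theta)=(F_i\circ V^N)_{0\le i\le k}$ gives
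\begin{equation}\label{e:s1}
h(f_0,\dots,f_k)\le\Ex\,h(F_0,\dots,F_k)+O(1).
\end{equation}
The variable $(\beta_iF_i)\circ V^N$ is a function of $F_i\circ V^N$. By (\ref{e:syz2}), it is also a function of $(F_j\circ V^N)_{j<i}$. The chain rule therefore gives, for every $\theta$,
\begin{equation}\label{e:s2}
h(F_0,\dots,F_k)\le h(F_0)+\sum_{i=1}^k\big[h(F_i)-h(\beta_iF_i)\big].
\end{equation}
The positive terms are bounded by (\ref{e:oneform}). For the negative terms, consider the parameters with $c_{ij}=0$ whenever $j<i-1$. For these,
\[
\beta_iF_i=c_{1,0}\,c_{2,1}\cdots c_{i,i-1}\,\beta_i\cdots\beta_k .
\]
Here $c_{j,j-1}$ is an arbitrary form of degree $e_j-e_{j-1}\ge0$. So every product $f$ of $d_i+1$ linear forms over $\F$ equals $\beta_iF_i$ for some parameter. Apply Lemma \ref{l:kakeya} to the full family $\Gamma(\theta)=(\beta_iF_i)\circ V^N$, with that parameter as the special point. It gives $h(f)\le\Ex\,h(\beta_iF_i)+O(1)$, and averaging over $f=\prod_j(x-t_jy)$ gives
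\begin{equation}\label{e:s3}
\Ex\,h(\beta_iF_i)\ge\bar h(d_i+1)-O(1).
\end{equation}
Combining (\ref{e:oneform}) and (\ref{e:s1})--(\ref{e:s3}), we obtain $h(f_0,\dots,f_k)\le\Lambda(\bar h)+O(\eta)$. Consequently,
\begin{align*}
\ell(\cY)\le\ell(\hat\cY)&=\dim\hat\cY\cdot\log q-h(1)+h(f_0,\dots,f_k)\\
&\le\Lambda\big(\kappa\log q-h(1)+\bar h\big)+O(\eta)\\
&=\Lambda(\phi)+O(\eta),
\end{align*}
where the three lines use (\ref{e:ell}), (\ref{e:Lambda}) and (\ref{e:convert}), respectively. By (\ref{e:Lambda}), this is (\ref{e:key}).

\emph{Step 5: decodability.} Let $0\ne\cY\subseteq\cZ_b$. Then $B_b$ is a function of $(V\bmod\cY,W)$, so
\[
\ell(\cY)=\dim\cY\cdot\log q-\tfrac1NH(V^N|\tilde J,V^N\bmod\cY)\ge\dim\cY\cdot\log q-1 .
\]
We have $w_1(\cY)=1$. By (\ref{e:key}), there is thus a constant $c\ge0$, depending only on $k$, such that $(\sigma_1+c\eta,\sigma_2,\dots,\sigma_k)/\log q$ satisfies (\ref{e:LP}). By (\ref{e:sigma}),
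\[
\phi(1)\ge\sigma_1+\dots+\sigma_k\ge\lambda\log q-c\eta .
\]
For all but at most $k$ values of $t$, the observation $E_t$ is equivalent to $(V\bmod\cN_t,W)$, and then $\frac1NH(A^N|J,E_t^N)=r\log q-\ell(\cN_t)$. The other values raise the average over $T$ by at most $k^2(\log q)/K$. Hence
\[
\frac1{KN}\sum_{t\in T}H(A^N|J,E_t^N)\le r\log q-\phi(1)+O(\eta)\le(r-\lambda)\log q+O(\eta).
\]
Letting $\epsilon\to0$ proves (\ref{e:conv}).

\section{Proof of Lemma \ref{l:kakeya}}\label{a:kakeya}

We use three facts about multiplicities, valid over any field \cite[Lemma 5, Proposition 6 and Lemma 8]{DKSS}. A Hasse derivative of order $j$ lowers the multiplicity at a point by at most $j$. For a polynomial map $\gamma$, the multiplicity of $\Psi(\gamma(\cdot))$ at $\theta$ is at least that of $\Psi$ at $\gamma(\theta)$. Finally, a nonzero polynomial $\Psi$ in $p$ variables satisfies
\begin{equation}\label{e:SZ}
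\sum_{\theta\in\Omega^p}\operatorname{mult}(\Psi,\theta)\le\deg\Psi\cdot|\Omega|^{p-1}.
\end{equation}

The first inequality in (\ref{e:kakeya}) is Jensen's. By convexity again, it suffices to prove the second for constant $J$. Suppose that it fails. Then there is an $\epsilon>0$ such that the numbers $\mu_\theta=2^{\delta_\theta-4\epsilon}$ and the set $\Theta=\{\theta\in\Omega^p:\mu_\theta>1\}$ satisfy
\[
\sum_{\theta\in\Theta}(\mu_\theta-1)>D(q-1)|\Omega|^{p-1}.
\]
As $H(\Gamma(\theta_0))\le n\log q$, we have $\mu_\theta\le q$, and so $|\Theta|>D|\Omega|^{p-1}$. It follows that
\begin{equation}\label{e:alpha}
\sum_{\theta\in\Theta}(\mu_\theta-\alpha)>D(q-\alpha)|\Omega|^{p-1}\qquad(0\le\alpha\le1).
\end{equation}

Stack $M$ independent copies of $\Gamma$ into a map to $\Fb^{\,\nu}$, where $\nu=Mn$. For a set $\cT$ of such maps, write $\cT(\theta)$ for the set of their values at $\theta$. Let $\cT$ consist of the realizations whose values at all points of $\Theta\cup\{\theta_0\}$ are weakly typical. For large $M$ this set has probability at least $1/2$, and with a small enough typicality tolerance,
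\[
|\cT(\theta_0)|\ge2^{MH(\Gamma(\theta_0))-\nu\epsilon},\qquad|\cT(\theta)|\le2^{MH(\Gamma(\theta))+\nu\epsilon}\quad(\theta\in\Theta).
\]
Some $\lceil\nu q^\nu\ln q/|\cT(\theta_0)|\rceil$ translates of $\cT(\theta_0)$ cover $\F^\nu$, because that many random translates leave fewer than one point uncovered on average. Adding these translation vectors to the maps in $\cT$ gives a set $\cC$ of polynomial maps of degree at most $D$. For large $M$,
\[
\cC(\theta_0)=\F^\nu,\qquad|\cC(\theta)|\le q^\nu2^{-\nu(\delta_\theta-3\epsilon)}\quad(\theta\in\Theta).
\]
Thus $\sum_{\theta\in\Theta}|\cC(\theta)|\mu_\theta^\nu\le|\Theta|q^\nu2^{-\nu\epsilon}$. Fix $M$ so large that this is less than $q^\nu$. Comparing leading terms in $e$, we find that every large integer $e$ satisfies
\[
\sum_{\theta\in\Theta}|\cC(\theta)|\binom{\lceil e\mu_\theta\rceil+\nu-1}{\nu}<\binom{eq+\nu-1}{\nu}.
\]
The right side counts the monomials of degree below $eq$ in $\nu$ variables. The left side counts the linear conditions for multiplicity at least $e\mu_\theta$ on each $\cC(\theta)$. So some nonzero polynomial $\Psi$ over $\Fb$, of degree below $eq$, has these multiplicities.

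Let $\Psi'$ be a Hasse derivative of $\Psi$ of order $j<e$, put $\alpha=j/e$, and let $\gamma\in\cC$. The polynomial $\Psi'(\gamma(\cdot))$ has degree at most $De(q-\alpha)$. Its multiplicity at each $\theta\in\Theta$ is at least $e(\mu_\theta-\alpha)$. By (\ref{e:SZ}) and (\ref{e:alpha}) it is the zero polynomial, so $\Psi'(\gamma(\theta_0))=0$. Hence $\Psi$ has multiplicity at least $e$ at every point of $\F^\nu$. Since $eq^\nu>\deg\Psi\cdot q^{\nu-1}$, this contradicts (\ref{e:SZ}) for the grid $\F^\nu$.

\section{Proof of Theorem \ref{t:single}}\label{a:single}

Since $[\cdot]^+$ is convex, we may condition on the value of $U$. It is then enough to prove the bound without $U$, for an arbitrary distribution $\pi$ of $A$ on $\F^k$. Put $\cZ=\ker G$, $\tilde\pi(a)=\pi(a)+q^{1-k}$ and $g=\pi/\sqrt{\tilde\pi}$. Then $\|g\|_2^2\le1$ and $\|g\|_1^2\le q^{k-1}$. With $C$ ranging over the cosets of the line $\cN_t$, define
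\[
\chi_t=\sum_C\Big(\sum_{a\in C}g(a)\Big)^2=q^{1-k}\sum_{\xi\perp\cN_t}|\hat g(\xi)|^2 .
\]
Here $\hat g$ is the unnormalized Fourier transform, and the equality is Parseval's identity on $\F^k/\cN_t$. A nonzero $\xi$ is orthogonal to $(1,t,\dots,t^{k-1})$ for at most $k-1$ values of $t$. Therefore
\begin{equation}\label{e:chi}
\frac1q\sum_t\chi_t\le q^{1-k}\|g\|_1^2+(k-1)\|g\|_2^2\le k .
\end{equation}
By the Jensen and Cauchy--Schwarz inequalities,
\[
\Ex\log\frac{\pi(A+\cN_t)}{\tilde\pi(A)}\le2\log\sum_C\sqrt{\pi(C)}\sum_{a\in C}g(a)\le\log\chi_t .
\]
The space $\cZ$ has at most $q^{k-1}$ cosets, so
\[
\Ex\log\frac{\tilde\pi(A)}{\pi(A+\cZ)}\le\log\Big(1+q^{1-k}\,\Ex\frac1{\pi(A+\cZ)}\Big)\le1 .
\]
The left sides of the last two displays add up to $H(B)-H(E_t)=H(A|E_t)-H(A|B)$. The positive part of this difference is thus at most $\log(1+2\chi_t)$. The theorem follows from (\ref{e:chi}) and the concavity of the logarithm.

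\end{document}
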